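# The Crawling Cost of Community Kernels in Random Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A community kernel, as defined by Wang, Lou, Tang and Hopcroft, is a set in which every member has at least as many links to the set, and from it, as any outsider. Their algorithms GREEDY and WEBA are proposed for directed as well as undirected networks. We determine, up to a factor $n^{o(1)}$, how many neighbor lists must be read to find a $k$-vertex kernel in a random directed network on $n$ vertices. The link probability is $p\le 1/2$, opposite links have a fixed correlation $\rho$, and we assume $k=n^{o(1)}$ and $pk\gg\ln n$.

With high probability, such kernels exist if $\rho>0$ and do not exist if $\rho<0$. For $0<\rho<1$, with unlimited computation and adaptivity, the cost of finding one is $n^{\gamma^*+o(1)}$. The exponent $\gamma^*$ is given by an explicit optimization problem and lies between $0.95\frac{1-\rho}{1+\rho}$ and $\frac{1-\rho}{1+\rho}$. We also determine, to leading order, how close to a kernel one can get with $n^\gamma$ lists, for each $0<\gamma<1$.

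## I. INTRODUCTION

Large social networks are usually explored by crawling: one reads the links of a user and then decides whom to visit next. In networks such as Twitter, many of these links are not returned. This raises two questions. Do community kernels survive when links are only partly reciprocated? If so, how much of the network must be crawled to find one?

Wang et al. [1] search for kernels locally. GREEDY repeatedly adds the vertex best connected to the current set, and WEBA then moves weight between pairs of vertices. In an undirected graph, local search has a simple justification. If an outsider has at least two more links to the set than some member, exchanging them increases the number of internal edges. Hence at most $k^2$ exchanges bring any $k$-set within one link of being a kernel. The algorithms are said in [1] to apply to directed graphs too, but only the undirected case is analyzed.

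We show that the directed case is polynomially more expensive for every crawling algorithm, and we find the exact exponent. The main difficulty is adaptivity. A crawler can assemble a subgraph far denser than a random one of the same size, so the crawled part cannot be treated as random.

**Contributions.** For the random model and the range of $k$ stated above:

- We give a crawler and a matching lower bound for every budget $n^\gamma$, $0<\gamma<1$. The crawler is efficient in queries, not in time. It fills a constant fraction of its output with vertices that it has never visited.
- We deduce the exact crawling exponent of kernel detection. Below that exponent, even the best of all restarts of GREEDY and WEBA fails.
- For the lower bound, we prove an entropy inequality that holds simultaneously for all orderings of the vertices. It shows that well-spread families of sets gain nothing from the choice of which vertices to crawl.

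## II. PROBLEM DEFINITION

Let $G=(V,E)$ be a directed graph on $n$ vertices, and let $E(U,U')$ be the set of links from $U$ to $U'$.

**Definition 1 (Deficiency).** For a $k$-set $K$, let
$$\operatorname{def}(K)=\max_{u\in K,\ v\notin K}\ \max\{|E(v,K)|-|E(u,K)|,\ |E(K,v)|-|E(K,u)|\}.$$
The set $K$ is a *community kernel* [1] if $\operatorname{def}(K)\le0$.

Our results are unchanged if strict inequality is required. Auxiliary communities play no role here.

**Definition 2 (Random Network).** Let $X_{uv}$ indicate the link from $u$ to $v$. The pairs $(X_{uv},X_{vu})$ are independent over unordered pairs $\{u,v\}$. Each consists of two Bernoulli($p$) variables with correlation $\rho$.

Thus $\rho=1$ gives an undirected random graph. Throughout, $n\to\infty$ and
$$\rho\in(-1,1]\text{ is fixed},\qquad p\le\tfrac12,\qquad k=n^{o(1)},\qquad pk/\ln n\to\infty. \tag{1}$$
We write "whp" for "with probability $1-o(1)$", and set
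$$L=\ln n,\qquad \Lambda=\sqrt{2p(1-p)kL},\qquad \sigma=\sqrt{(1+\rho)/2}.$$

**Definition 3 (Crawler).** A *query* names a vertex and reveals all links into and out of it. A *crawler* makes adaptive queries and outputs a $k$-set. It may use randomness and unlimited computation.

**Problem.** What is the smallest deficiency attainable with $n^\gamma$ queries?

For $0<\gamma<1$, let $\tau(\gamma)$ be the maximum of $\tau$ subject to
$$ax+by+z\sqrt c\ \ge\ \tau, \tag{2}$$
$$ay+w\sqrt c\ \ge\ \tau, \tag{3}$$
$$a^2x^2/2+aby^2\ \le\ a(1-z^2)+b(1-w^2), \tag{4}$$
where all variables are nonnegative, $a>0$, $a+b+c=1$, $1-\gamma\le z^2\le1$, and $w\le1$. The fractions $c,a,b$ will be the parts of the output that are chosen one at a time, chosen from a crawled pool, and never crawled.

**Lemma 1.** The maximum is attained, $\tau(\gamma)$ is strictly increasing, and
$$1+\gamma<\tau(\gamma)^2\le1+\gamma/0.95.$$
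Every optimal point has $b>0$ and
$$az+bw\ge(a+b)\tau\sqrt c. \tag{5}$$

*Proof:* See the Appendix.

**Theorem 1.** Assume (1), and fix $\gamma\in(0,1)$ and $\eta>0$.

(a) Some crawler with at most $n^{\gamma+\eta}$ queries whp outputs $K$ with $\operatorname{def}(K)\le(1-\sigma\tau(\gamma)+\eta)\Lambda$.

(b) Every crawler with at most $n^{\gamma}$ queries outputs $K$ with $\operatorname{def}(K)\le(1-\sigma\tau(\gamma)-\eta)\Lambda$ with probability at most $n^{-\Omega(k)}$.

**Corollary 1.** Assume (1).

(a) If $\rho<0$, then whp there is no $k$-vertex kernel.

(b) If $0<\rho<1$, let $\gamma^*=\sup\{\gamma:\sigma\tau(\gamma)<1\}$. Then
$$0.95\,\frac{1-\rho}{1+\rho}\ \le\ \gamma^*\ <\ \frac{1-\rho}{1+\rho}.$$
For fixed $\gamma>\gamma^*$, some crawler with $n^\gamma$ queries finds a $k$-vertex kernel whp. For fixed $\gamma<\gamma^*$, every such crawler succeeds with probability at most $n^{-\Omega(k)}$.

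(c) If $\rho=1$, then $n^\gamma$ queries suffice whp for every fixed $\gamma>0$.

## III. ALGORITHM

### A. Basic Principles

Give each pair the weight
$$s_{uv}=\frac{(X_{uv}+X_{vu})/2-p}{\sigma\Lambda}.$$
Let $d(v,U)=\sum_{u\in U\setminus\{v\}}s_{uv}$. Let $s(U,U')$ be the total weight of the unordered pairs with one end in $U$ and the other in $U'$, each pair counted once.

A weight $s$ has mean $0$, variance $1/(2kL)$, and absolute value at most $1/(\sigma\Lambda)=o(1/L)$. By Taylor expansion, uniformly for bounded $W$,
$$\psi(W):=\ln\mathbb E\,e^{2LWs}=(1+o(1))W^2L/k. \tag{6}$$
To *tilt* a pair by $W$ is to multiply its law by $e^{2LWs-\psi(W)}$. Its weight then has mean $(1+o(1))W/k$ and variance $O(1/(kL))$, and its two links remain exchangeable.

Let $Y$ be a sum of at most $Mk$ independent untilted weights. For $t>0$ with $t/M=O(1)$, Markov's inequality with $W=\pm t/M$ gives
$$\Pr(\pm Y\ge t)\le n^{-(1-o(1))t^2/M}. \tag{7}$$
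The exponent is sharp if there are exactly $Mk$ terms and $M,t$ lie between positive constants. To see this, tilt slightly beyond $t/M$ and apply Chebyshev's inequality. The case $\rho=1$ gives, for fixed $t>0$,
$$\Pr(\operatorname{Bin}(k,p)\ge pk+t\Lambda)=n^{-t^2+o(1)}. \tag{8}$$

### B. The Pool Algorithm

Take an optimal point of (2)–(4). If $c=0$, replace $c$ by a small positive number and multiply $a,b,\tau$ by $1-c$. This preserves (2)–(5) and $\tau>1$, and loses arbitrarily little. So assume $c>0$.

Divide the positions $1,\dots,k$ into consecutive classes $C,A,B$, with $|C|=\lfloor ck\rfloor$ and $|B|=\lfloor bk\rfloor$. Fix a small $\varepsilon>0$. For $i\ne j$, let $W_{ij}$ be $1-\varepsilon$ times the entry for their classes:

| | $C$ | $A$ | $B$ |
|---|---|---|---|
| $C$ | $1/\sqrt c$ | $z/\sqrt c$ | $w/\sqrt c$ |
| $A$ | $z/\sqrt c$ | $x$ | $y$ |
| $B$ | $w/\sqrt c$ | $y$ | $0$ |

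Fix disjoint blocks $V_1,\dots,V_k$ of $\lfloor n/k\rfloor$ vertices. We choose $v_i\in V_i$ in *stages*: each position of $C$ is a stage, and $A\cup B$ is the last stage. For a subset $U$ of a stage $J$, put
$$\ell_U=\sum\big(2LW_{ij}s_{v_iv_j}-\psi(W_{ij})\big),$$
where the sum is over pairs of positions that lie inside $U$ or join $U$ to an earlier stage.

> **Algorithm 1: POOL**
>
> **Input:** query access to $G$. **Output:** $K=\{v_1,\dots,v_k\}$.
>
> 1. For each $i\in C$ in turn, draw $v_i\in V_i$ with probability proportional to $e^{\ell_{\{i\}}}$ and query it. Call the resulting set $K_C$.
> 2. Let the *pool* consist of the vertices $v\in\bigcup_{i\in A}V_i$ with $d(v,K_C)\ge(1-2\varepsilon)z\sqrt c$. Query the pool.
> 3. Draw $(v_i)_{i\in A\cup B}$ with probability proportional to $e^{\ell_{A\cup B}}$, subject to $v_i$ lying in the pool for all $i\in A$.
>
> If more than $n^{\gamma+5\varepsilon}$ queries are needed, or Step 3 has no admissible choice, output any $k$-set.

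Step 3 uses only revealed links, because $W$ vanishes on pairs inside $B$.

### C. Theoretical Analysis

*Proof of Theorem 1(a):* Consider the *planted model*: choose the $v_i\in V_i$ uniformly and independently, and tilt each pair $v_iv_j$ by $W_{ij}$. We show that the algorithm nearly produces this joint law of the graph and the chosen vertices.

*Cost of a stage.* Every subset $U$ of a stage satisfies
$$\frac1k\sum W_{ij}^2\le\big((1-\varepsilon)^2+o(1)\big)|U|, \tag{9}$$
where the sum is over the pairs in $\ell_U$. For a stage in $C$ this is immediate. For the last stage, it suffices that
$$a'^2x^2/2+a'b'y^2+a'z^2+b'w^2\le a'+b'\qquad(0\le a'\le a,\ 0\le b'\le b).$$
The difference of the two sides is convex in each variable, so we check the corners. The corner $(a,b)$ is (4), and those with $a'=0$ follow from $w\le1$. By (3) and Cauchy–Schwarz, $ay^2+w^2\ge\tau^2>1$. Together with (4), this gives the corner $(a,0)$.

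*One stage is invisible.* Fix the vertices of the earlier stages and tilt the pairs among them. Planting stage $J$ multiplies the law of $G$ by $Z$, the average of $e^{\ell_J}$ over all choices for $J$. Call a choice *regular* if $\ell_U\le(1-\varepsilon)|U|L$ for all $U\subseteq J$. Let $Z'$ be the contribution of the regular choices to $Z$.

Under the tilt of a given choice, (6) and (9) yield
$$\mathbb E\,e^{\varepsilon\ell_U}\le n^{(\varepsilon(1+\varepsilon)(1-\varepsilon)^2+o(1))|U|}.$$
So a nonempty $U$ violates regularity with probability $n^{-\Omega(|U|)}$. There are at most $k^j=n^{o(j)}$ subsets of size $j$. Hence $\mathbb EZ'=1-n^{-\Omega(1)}$.

Two choices that agree exactly on $U$ share exactly the pairs in $\ell_U$. The product of their two densities, divided by $e^{\ell_U}$, has mean one. Therefore
$$\mathbb EZ'^2\le\sum_{U\subseteq J}\lfloor n/k\rfloor^{-|U|}\,n^{(1-\varepsilon)|U|}\le1+n^{-\Omega(1)}.$$
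Since $Z\ge Z'$ and $\mathbb EZ=1$, we get $\mathbb E|Z-1|\le n^{-\Omega(1)}$.

Drawing proportionally to $e^{\ell_J}$ samples the planted choice from its conditional law given the graph and the earlier stages. By induction over the stages, the algorithm without its pool restriction and query limit is within total variation distance $kn^{-\Omega(1)}=o(1)$ of the planted model.

*The pool.* In the planted model, each $v_i$ with $i\in A$ has $\mathbb E\,d(v_i,K_C)=(1-\varepsilon+o(1))z\sqrt c$. By Bernstein's inequality it misses the pool with probability $n^{-\Omega(1)}$. So the restriction in Step 3 changes the joint law by $o(1)$. By (7), the expected pool size is at most
$$k+n^{1-(1-2\varepsilon)^2z^2+o(1)}\le n^{\gamma+4\varepsilon+o(1)}.$$
Thus the query limit is met whp.

*The deficiency.* The rows of the table, averaged with weights $c,a,b$, are all at least $\tau$. For $A$ and $B$ this is (2) and (3). For $C$, inequality (5) gives $\tau\sqrt c\le1$ and
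$$\sqrt c+(az+bw)/\sqrt c\ \ge\ c\tau+(a+b)\tau=\tau.$$
In the planted model, each member therefore has expected in-degree and out-degree within $K$ at least $pk+(1-\varepsilon-o(1))\sigma\tau\Lambda$. By Bernstein's inequality, whp none of these $2k$ degrees falls $\varepsilon\Lambda$ below its mean.

Pairs containing an outsider are untilted. By (8), whp every outsider has at most $pk+(1+\varepsilon)\Lambda$ links to $K$, and likewise from $K$. Hence $\operatorname{def}(K)\le(1-\sigma\tau+O(\varepsilon))\Lambda$ whp. Take $\varepsilon$ small. ∎

## IV. LOWER BOUND

We stop the crawler one query before most of its output becomes predictable. At that moment the revealed links already support a large, well-spread family of near-solutions. An entropy inequality turns this family into a feasible point of (2)–(4).

Throughout, $\delta>0$ is a small constant.

### A. Properties of All Small Sets

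**Lemma 2.** With probability $1-n^{-\Omega(k)}$, the following hold.

(a) For all $P$ with $|P|\le k$ and all integers $1\le r\le n$, at most $k^2+r/k^3$ vertices $v\notin P$ have
$$d(v,P)>\sqrt{(|P|/k)(1-\log_nr)}+\delta.$$

(b) Every $k$-set $K$ has an outsider with at least $pk+(1-\delta)\Lambda$ links to $K$, and an outsider with at least that many links from $K$.

(c) If $|U|\le mk$ and $|U'|\le m'k$ with $\delta\le m\le m'\le1$, then $|s(U,U')|\le2km'\sqrt m$.

*Proof:* (a) Apply (7) with $M=|P|/k+\delta^2/2$. The expected number of such vertices is at most $rn^{-\delta^2/4+o(1)}$, and the events are independent over $v$. A sum of independent indicators with mean $\lambda$ reaches $j$ with probability at most $(e\lambda/j)^j$. Here this is $n^{-\Omega(k^2)}$, which permits a union bound over $P$ and $r$.

(b) By (8), a given $K$ fails with probability $\exp(-n^{\Omega(1)})$. There are only $\exp(n^{o(1)})$ sets.

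(c) For given sizes, take the least admissible $m,m'$. By (7), each of the at most $(n+1)^{2m'k}$ choices fails with probability at most $2n^{-(4-o(1))m'k}$. ∎

### B. An Entropy Inequality

An ordering of $V$ assigns ranks $r(v)\in\{1,\dots,n\}$. Put $g(v)=\log_nr(v)$. Call $v$ *early* if $r(v)\le k^2n^\gamma$, and *late* otherwise.

A distribution on sets $S$ of size at most $k$ is *diffuse* for the ordering if there is a graph $\Gamma$ on $V$ such that:

- every set in the support spans at most $kL$ edges of $\Gamma$;
- every pair $uv\notin\Gamma$ has $\Pr(u,v\in S)\le k^{-10}/\max\{r(u),r(v)\}$.

Given $x,y$, let $W_{uv}$ be $x$, $y$ or $0$ according as two, one or none of $u,v$ are early.

**Lemma 3.** With probability at least $1-n^{-k}$, every ordering, every distribution diffuse for it, and all $x,y\in[0,1/\delta]$ satisfy
$$\mathbb E_S\Big[\sum_{\{u,v\}\subseteq S}\big(2W_{uv}s_{uv}-W_{uv}^2/k\big)-\sum_{v\in S}g(v)\Big]\le\delta k. \tag{10}$$

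The ordering and the distribution may both depend on $G$.

*Proof:* We use convex concentration [2, Theorem 6.10]: a convex $\lambda$-Lipschitz function of independent variables, each confined to an interval of length one, exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.

Rounding $x,y$ to multiples of $1/k$ changes (10) by $o(k)$. So fix one of the $O(k^2)$ rounded values. Identify vertices with their ranks, and write $f(S)$ for the bracket in (10).

Define $F(s)$ as the supremum of the left side of (10) over diffuse distributions and their graphs $\Gamma$, with the terms $2W_{uv}s_{uv}$ for $uv\in\Gamma$ deleted. The deleted terms total $O(kL/\Lambda)=o(k)$. Thus $F$ is a fixed convex function of an array indexed by pairs of ranks.

For a fixed ordering, (6) gives
$$\mathbb E\sum_{|S|\le k}n^{f(S)}\le n^{o(k)}\prod_{r=1}^n(1+1/r)=n^{o(k)}.$$
By Jensen's inequality, $\mathbb EF\le\mathbb E\max_Sf(S)+o(k)\le o(k)$.

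It remains to treat all orderings at once. Give a pair *level* $j$ if its larger rank lies in $(2^{j-1},2^j]$. Reveal the levels in order, and let $D_j$ be the martingale differences of $F$.

In each affine function defining $F$, the coefficient of $s_{uv}$ is zero or $2W_{uv}\Pr(u,v\in S)$. These probabilities sum to at most $k^2/2$. By diffuseness, the squared coefficients at level $j$ sum to at most $4\delta^{-2}k^{-8}2^{-j}$. This bounds the squared Lipschitz constant of $F$ in the level-$j$ variables. Averaging over higher levels preserves both this bound and convexity. Hence
$$\Pr(D_j>1/k)\le\exp(-\delta^2k^62^j/8).$$

The value of $D_j$ depends on the ordering only through its first $2^j$ vertices, for which there are at most $e^{2^jL}$ choices. Since $L=o(k)$, a union bound shows that, with probability at least $1-n^{-k}$, we have $D_j\le1/k$ for all levels, orderings and rounded $x,y$. There are $O(L)$ levels, so $F\le\mathbb EF+O(L/k)\le o(k)$ for every ordering. ∎

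### C. Proof of Theorem 1(b)

Suppose that, along a subsequence, crawlers with $q=\lfloor n^\gamma\rfloor$ queries succeed with probability $\alpha=n^{-o(k)}$. By fixing their random choices, we may take them to be deterministic.

Set $\tau=\tau(\gamma)+\eta/2$, and let $\delta$ be sufficiently small. Success and Lemma 2(b) imply
$$d(v,K)\ge\tau\quad\text{for all }v\in K. \tag{11}$$

Let $H_t$ be the history after $t$ queries and $Q_t$ the queried set. Given $H_t$, the pairs disjoint from $Q_t$ are independent and have their original law.

**Step 1: Three further events.** Each of the following holds for all $t\le q$ with probability $1-n^{-\Omega(k)}$.

*(E1) Given $H_t$, the conclusion of Lemma 3 fails with probability at most $1/n$.*

This follows from Markov's inequality.

*(E2) Put $\tau'=(1+\tau)/2$. For every $P$ with $|P|\le k$, the numbers $\Pr(d(v,P)\ge\tau'\mid H_t)$, $v\notin P$, sum to $n^{-\Omega(1)}$ once the $k^2$ largest are removed.*

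Let $Y$ count the choices of $P$ together with a sequence of $k^2$ distinct outsiders, each having $d(v,P)\ge\tau'$. Since $\tau'>1$, (7) gives $\mathbb EY\le n^{-\Omega(k^2)}$. By Markov's inequality, with the required probability $\mathbb E[Y\mid H_t]\le n^{-\Omega(k^2)}$ for all $t$. For fixed $P$, the events for different $v$ are conditionally independent. If $\Sigma$ is the sum in (E2), choosing the sequence one vertex at a time gives $\mathbb E[Y\mid H_t]\ge\Sigma^{k^2}$. This proves (E2).

Now put $R=k^{15}$ and $\beta=\alpha R^{-k}/n^2$. Call a set $P$ of size $k-\lceil\delta k\rceil$ *heavy at time $t$* if $\Pr(P\subseteq K\mid H_t)\ge\beta$.

*(E3) If $P$ is heavy at time $t$ and $U,U'\subseteq P\setminus Q_t$, then $|s(U,U')|\le\delta k$.*

The history determines the heavy sets, and there are at most $2^k/\beta=n^{o(k)}$ of them. Each gives at most $4^k$ choices of $U,U'$. By (7), each choice fails with conditional probability at most $2n^{-(1-o(1))\delta^2k}$.

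Let $\mathcal S$ be the event that the crawler succeeds and that Lemma 2 and (E1)–(E3) hold. Then $\Pr(\mathcal S)\ge\alpha/2$.

**Step 2: Stopping the crawler.** Let $T$ be the first time at which $K$ contains a heavy set. Since $H_q$ determines $K$, we have $T\le q$. Put $Q=Q_{T-1}$, with $Q=\emptyset$ if $T=0$. Let $s^\circ$ equal $s$ on pairs meeting $Q$ and zero elsewhere, and define $d^\circ$ accordingly.

On $\mathcal S$, any $U,U'\subseteq K$ that are equal or disjoint satisfy
$$|s(U,U')-s^\circ(U,U')|\le7\sqrt\delta\,k. \tag{12}$$
Indeed, the difference is $s(U\setminus Q,U'\setminus Q)$. Let $P\subseteq K$ be heavy at time $T$. By (E3), the pairs inside $P\setminus Q_T$ contribute at most $\delta k$ in absolute value. Every other pair meets $K\setminus P$ or the $T$-th queried vertex, which together form at most $2\delta k$ vertices. These pairs split into at most two sums, each bounded by $2\sqrt{2\delta}\,k$ by Lemma 2(c). This proves (12).

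By (11), $s(K,K)\ge k/2$, so (12) forces $T\ge1$. Hence there are a time $t$ and a history $h$ of length $t-1$ with
$$\Pr(\mathcal S,\ T=t\mid h)\ge\alpha/n.$$
Let $\mu$ be the law conditioned on $h$, $\mathcal S$ and $T=t$. Under $\mu$, both $Q$ and $s^\circ$ are fixed. No subset of $K$ is heavy at time $t-1$, so every $P$ of size $k-\lceil\delta k\rceil$ has $\mu(P\subseteq K)<R^{-k}$.

Choose an inclusion-maximal set $C$ with $\mu(C\subseteq K)\ge R^{-|C|}$. Let $\nu$ be $\mu$ conditioned on $C\subseteq K$, and put $S=K\setminus C$. Then $|S|\ge\delta k$, and maximality gives
$$\nu(U\subseteq S)\le R^{-|U|}\quad\text{for all }U. \tag{13}$$
Note that $\nu$ arises from the law given $h$ by conditioning on an event of probability $n^{-o(k)}$. Write $c=|C|/k$ and $m=1-c$.

**Step 3: The undetermined part is large.** We claim that
$$m\ge m_0:=((\tau-1)/16)^2,$$
a bound independent of $\delta$.

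Let $S'=\{v\in S:d(v,C)<\tau'\}$. By (11) and Lemma 2(c),
$$\frac{\tau-1}{2}|S'|\le\sum_{v\in S'}d(v,S)=s(S',S)+s(S',S')\le4km^{3/2}.$$
If $m<m_0$, then $|S'|\le|S|/2$. So at least $\delta k/2$ vertices of $S$ have $d(v,C)\ge\tau'$.

By (13), with $\nu$-probability $1-o(1)$ none of them is among the $k^2$ vertices removed in (E2) for $h$ and $C$. Given $h$, however, (E2) and independence show that $\delta k/2$ of the other vertices reach $\tau'$ with probability $n^{-\Omega(k)}$. This probability is still $o(1)$ under $\nu$, a contradiction.

**Step 4: A diffuse distribution.** Order $V$ by decreasing $\nu(v\in S)$. Then
$$\nu(v\in S)\le\min\{1/R,\ k/r(v)\}.$$
Let $N(v)=\{u\ne v:\nu(u,v\in S)>k^{-13}\nu(v\in S)\}$, so that $|N(v)|\le k^{14}$. Let $\Gamma$ join each $v$ to $N(v)$. The following hold with $\nu$-probability $1-o(1)$.

(i) *$S$ spans at most $kL$ edges of $\Gamma$.* By (13), the probability that $S$ contains at least $L$ vertices of some $N(v)$ is at most $nk^{-L}$.

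(ii) *No late vertex of $S$ lies in $Q$.* The failure probability is at most $qk/(k^2n^\gamma)\le1/k$.

(iii) *Every $v\in S$ has $d^\circ(v,C)\le\sqrt{c(1-g(v))}+\delta$.* Each $d^\circ(v,C)$ equals $d(v,C)$ or $d(v,C\cap Q)$. Apply Lemma 2(a) to both sets, with $r=\min\{2^j,n\}$. At most $2(k^2+2^j/k^3)$ violating vertices have rank in $(2^{j-1},2^j]$. Their total probability of lying in $S$ is $O(k^{-2})$, and there are $O(L)$ values of $j$.

Let $A$ and $B$ be the early and late parts of $S$. Condition $\nu$ on (i)–(iii), and then on the most likely value of $|A|$. The combined event has probability at least $k^{-2}$. Under the resulting law, each $uv\notin\Gamma$ has
$$\Pr(u,v\in S)\le k^2\cdot k^{-13}\cdot\frac{k}{\max\{r(u),r(v)\}}.$$
So the law of $S$ is diffuse.

**Step 5: A feasible point.** With expectations under this law, set
$$a=\frac{|A|}k,\qquad b=\frac{|B|}k,\qquad \xi=\frac{\mathbb E\,s^\circ(A,A)}k,\qquad \zeta=\frac{\mathbb E\,s^\circ(A,B)}k,$$
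$$e_A=\frac1k\,\mathbb E\sum_{v\in A}g(v),\qquad e_B=\frac1k\,\mathbb E\sum_{v\in B}g(v).$$
We have $0\le e_A\le(\gamma+o(1))a$ and $0\le e_B\le b$. Both $\xi$ and $\zeta$ are bounded, by (12) and Lemma 2(c).

Sum (11) over $A$ and over $B$. Apply (12), (iii) and concavity of the square root, and note that $s^\circ(B,B)=0$ by (ii). This gives
$$a\tau\le2\xi+\zeta+\sqrt{ca(a-e_A)}+O(\sqrt\delta), \tag{14}$$
$$b\tau\le\zeta+\sqrt{cb(b-e_B)}+O(\sqrt\delta). \tag{15}$$

Now hold the ordering and the law of $S$ fixed. The left side of (10) is affine in $s$ and is always $O(k^2)$. Average it over all graphs consistent with $h$, under their original conditional law. Since $\mathbb E[s\mid h]=s^\circ$, event (E1) gives
$$2x\xi+2y\zeta-a^2x^2/2-aby^2\le e_A+e_B+2\delta\qquad(0\le x,y\le1/\delta). \tag{16}$$

Pass to subsequential limits, first as $n\to\infty$ and then as $\delta\to0$. The errors in (14)–(16) vanish, (16) holds for all $x,y\ge0$, and $a+b\ge m_0$.

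If $ab=0$, then (16) forces $\zeta\le0$. In particular $a>0$, since otherwise (15) would give $\tau\le1$. Set
$$x=2\max\{\xi,0\}/a^2,\qquad z=\sqrt{1-e_A/a}.$$
If $b>0$, set $y=\max\{\zeta,0\}/(ab)$ and $w=\sqrt{1-e_B/b}$. If $b=0$, set $y=\tau/a$ and $w=0$.

Then (14)–(16) imply (2)–(4), and $z^2\ge1-\gamma$. Thus $\tau\le\tau(\gamma)$, a contradiction. ∎

### D. Consequences for Kernel Detection

*Proof of Corollary 1:* (a) By Lemma 2(b), whp every $k$-vertex kernel has $s(K,K)\ge(1-\delta)k/(2\sigma)$. By (7), a given set has this property with probability at most $n^{-(1-o(1))(1-\delta)^2k/(1+\rho)}$. For $\rho<0$ and small $\delta$, a union bound over the at most $n^k$ sets applies.

(b) Put $\theta=(1-\rho)/(1+\rho)$, so that $\sigma^{-2}=1+\theta$. By strict monotonicity, $\sigma\tau(\gamma)<1$ below $\gamma^*$ and $\sigma\tau(\gamma)>1$ above it. Theorem 1 gives both assertions about crawlers.

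Lemma 1 gives $\gamma^*\ge0.95\theta$. For $\gamma=\theta$, the Appendix constructs a feasible point with $\tau^2=1+\theta$, $b>0$, $z^2=1-\theta$ and slack in (4). Slightly increasing $y$ and $z$ shows that $\gamma^*<\theta$.

(c) Here $\sigma=1$ and $\tau(\gamma/2)>1$, so Theorem 1(a) applies. ∎

The directed forms of GREEDY and WEBA are not spelled out in [1]. We take them to count links in both directions, with the ties of WEBA broken by a fixed order.

**Corollary 2.** Assume (1) and $0<\rho<1$, and fix $0<\gamma<\gamma^*$. Whp no run of GREEDY followed by at most $n^\gamma$ iterations of WEBA produces a $k$-vertex kernel. This holds simultaneously for all start vertices and all ways of breaking the ties of GREEDY.

*Proof:* Fix $\gamma'\in(\gamma,\gamma^*)$. Choose a small $\varepsilon>0$ so that crawlers with $n^{\gamma'}$ queries succeed with probability at most $n^{-4\varepsilon k}$.

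The argument for Lemma 2(b) shows that whp every $P$ with $\varepsilon k\le|P|\le k$ has an outsider with $d(v,P)\ge\sqrt{|P|/k}-\delta$. Take $\delta$ small in terms of $\varepsilon$. By Lemma 2(a) with $r=\lceil n^\varepsilon\rceil$, at most $n^\varepsilon$ outsiders then tie for the maximum.

A crawler can guess the first $\lceil\varepsilon k\rceil$ vertices of GREEDY, its later tie-breaks, and the number of WEBA iterations. It simulates everything else by querying each vertex when it is first selected or first receives positive weight. This takes at most $k+n^\gamma$ queries and reproduces any given run with probability at least $n^{-3\varepsilon k}$. Hence some run succeeds with probability at most $n^{-\varepsilon k}+o(1)$. ∎

## V. RELATED WORK

Kernels were introduced in [1]. For the related $(\alpha,\beta)$-communities, Balcan et al. [3] and Rubinstein [4] proved hardness results under complexity assumptions. We know of no earlier query bound for kernels.

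Bhamidi, Dey and Nobel [5] determined the largest average of a $k\times k$ Gaussian submatrix for $k=n^{o(1)}$. Gamarnik and Li [6] analyzed an incremental greedy procedure, whose division into blocks we borrow. Bhamidi, Gamarnik and Gong [7] proved that procedure optimal among online algorithms, which commit to their choices as the input is revealed. Huang and Sellke [8] showed that low-degree algorithms cannot find spin-glass local optima that are stable by a fixed margin. A crawler is subject to neither restriction.

The closest query problem is that of Feige et al. [9], who seek cliques in a random graph by probing single pairs. The idea of a greedy phase followed by exhaustive search in a pool comes from that work. Its analogue here is the choice $b=0$, which gives $\tau^2=1+\gamma$ and is strictly suboptimal. Feige and Ferster [10] obtained a tight result for two rounds of probes, and Csóka and Pongrácz [11] treated dense subgraphs. For unrestricted adaptivity, the bounds we know in that model do not match. Theorem 1 gives matching bounds for kernels under neighborhood queries, and does not settle the clique problem.

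Several tools are borrowed. The network model is the homogeneous case of the reciprocity model of Holland and Leinhardt [12]. Comparison with a planted model follows Achlioptas and Coja-Oghlan [13], and the truncated second moment is standard in dense subgraph detection [14]. The maximal-set argument giving (13) is the spreadness reduction used by Alweiss, Lovett, Wu and Zhang [15].

## VI. CONCLUSION

Under (1), partial reciprocity $0<\rho<1$ leaves community kernels in existence but makes them polynomially expensive to crawl for. The exponent is determined by (2)–(4), and no refinement of GREEDY or WEBA that works by reading neighbor lists can improve it.

Three questions remain open. We have not decided whether kernels exist at $\rho=0$. We have not treated kernels of polynomial size. Finally, POOL takes time $n^{O(k)}$, and we do not know whether a polynomial-time algorithm can find these kernels for any fixed $0<\rho<1$, even after reading the whole network.

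## APPENDIX

*Proof of Lemma 1:* Below, $h>0$ is sufficiently small. If $b>0$ and (4) has slack, increasing $y$ improves both (2) and (3). Such a point is therefore not optimal.

**Lower bound.** The point
$$\tau^2=1+\gamma,\quad a=\frac{2\gamma}{1+\gamma},\quad b=0,\quad c=1-a,$$
$$x=\tau,\quad y=\frac{\tau(3-a)}2,\quad z=\tau\sqrt c,\quad w=\Big(1-\frac a2\Big)z$$
has $z^2=1-\gamma$ and satisfies (2)–(4) with equality. Move mass $h$ from $c$ to $b$, and adjust $x,y$ by $O(h)$ to keep equality in (2) and (3). Then $ax$ falls by $h\tau(1-a/2)+O(h^2)$. The slack in (4) becomes
$$h\big[a\tau^2(1-a/2)+1-w^2-ay^2\big]+O(h^2)=h\tau^2a(1-a)/4+O(h^2)>0.$$
Hence $\tau(\gamma)^2>1+\gamma$.

**Upper bound.** For $0\le t\le1/2$, multiply (2) by $2at\tau$ and (3) by $2b\tau$, and add. Use
$$2t\tau x\le x^2/2+2t^2\tau^2,\qquad 2(1+t)\tau y\le y^2+(1+t)^2\tau^2,$$
$$2\tau z\sqrt c\le z^2+c\tau^2,\qquad 2\tau w\sqrt c\le w^2+c\tau^2,$$
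and then (4). The result is
$$(at+b)(\tau^2-1)+\tau^2\big[a^2t(1-2t)-abt(1+t)+b^2\big]\le a(1-t)\gamma.$$
If $b\ge0.95a$, take $t=0$. Otherwise choose $t$ with $b/a=0.95-1.95t$, so that $at+b=0.95a(1-t)$. The bracket is then $a^2$ times
$$0.9025-3.655t+2.8025t^2+1.95t^3.$$
This cubic is convex on $[0,1/2]$. At $t=0.445$ its value exceeds $0.002$ and its derivative lies in $(-0.003,0)$, so it is positive on the whole interval. In both cases $0.95(\tau^2-1)\le\gamma$.

**Attainment.** If $b\ge a$, then (3) and (4) give $\tau\le1+\sqrt{2a}$. If $b<a$, then (2) and (4) give $\tau\le1+4\sqrt a$. So along a maximizing sequence $a$ is bounded away from zero, and $x$ and $by^2$ are bounded. Pass to a subsequence on which all variables except $y$ converge. If $b\to0$, then $by\to0$, and the limit is feasible with $y=\tau/a$. Otherwise $y$ is bounded and compactness applies.

**Shape of an optimum.** By Cauchy–Schwarz, (2) and (3) give $ax^2+by^2+z^2\ge\tau^2$ and $ay^2+w^2\ge\tau^2$. Add these with weights $a,b$ and use (4) to obtain
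$$(a+b)(\tau^2-1)\le a(1-z^2)+b(1-w^2).$$
At an optimum $\tau^2-1>\gamma\ge1-z^2$, so $b>0$ and $w<z$. Also $y>0$, by (3).

We claim that $y>x$. If (2) is tight, then (3) gives $ay\ge ax+by$, and the claim follows. If (2) is not tight, then $x=0$, since otherwise lowering $x$ would create slack in (4).

**Inequality (5).** Suppose that it fails at an optimum. Then $c>0$. Put
$$g_A=(\tau-z/\sqrt c)/2,\qquad g_B=(\tau-w/\sqrt c)/2.$$
We have $ag_A+bg_B>0$ and $g_B>g_A$, so $g_B>0$. Choose $0<\kappa<g_B/a$ with $g_A+b\kappa>0$.

Lower $c$ by $h$, lower $y$ by $\kappa h$, and raise $x$ by $2b\kappa h/a$. Since $y>x$, (4) still holds. Up to $O(h^2)$, the left sides of (2) and (3) now exceed $\tau\sqrt{1-h}$ by at least $(g_A+b\kappa)h$ and $(g_B-a\kappa)h$.

Divide $a,b,c$ by $1-h$ and multiply $x,y$ by $\sqrt{1-h}$. This restores $a+b+c=1$, preserves (4), and divides the left sides of (2) and (3) by $\sqrt{1-h}$. Both now exceed $\tau$, a contradiction.

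**Strict monotonicity.** We first show that $2z>x\sqrt c$ at an optimum. Otherwise $2w<x\sqrt c<y\sqrt c$. Raise $w$ by $h$, lower $y$ by $h\sqrt c/a$, and raise $x$ by $hb\sqrt c/a^2$. This preserves (2) and (3) and creates slack $bh(2y\sqrt c-x\sqrt c-2w)+O(h^2)>0$ in (4), contradicting optimality.

If $\gamma$ is increased, we may lower $z$ by $h$ and raise $x$ by $h\sqrt c/a$. This preserves (2) and (3) and creates slack $ah(2z-x\sqrt c)+O(h^2)>0$ in (4). So the optimum strictly increases. ∎
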